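\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FRIS}{$1\mid \mathrm{rep}\mid \min_j\sum_i Z_{i,j}$}
\newcommand{\DFRIS}{$1\mid \mathrm{rep},\,d_{i,j}=d_j\mid \min_j\sum_i Z_{i,j}$}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{Exact Fairness Guarantees for Repetitive Interval Scheduling\\
with Day-Independent Due Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair repetitive interval scheduling, each of $n$ clients requests a time interval on a single machine on each of $m$ days, and a schedule is $k$-fair if it serves every client at least $k$ times. We ask how much fairness can be promised when one knows only the load $\chi_i$ of each day $i$, that is, the largest number of requests that overlap on that day. We answer this exactly when due dates are day-independent and processing times are arbitrary. Call a nonempty set of days a team if it has at least as many days as its largest load. For every sequence of loads, the best possible guarantee equals the maximum number of disjoint teams, and a schedule attaining it can be found in $O(mn\log n)$ time. In particular, $k\cdot\max_i\chi_i\le m$ suffices for a $k$-fair schedule, as was known for identical days. Still assuming day-independent due dates, we show that for every fixed $k$, the value of $\sum_i 1/\chi_i$ needed to guarantee a $k$-fair schedule for $n$ clients is $\ln\ln n\pm O(1)$. We also show that deciding whether a $1$-fair schedule exists is NP-complete when all loads are at most $m+1$, although one always exists when they are at most $m$.
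\end{abstract}

\section{Introduction}

A provider who serves the same clients every day often has to commit to a level of service before the individual requests are known. What may be known in advance is how busy each day will be. The provider then needs a condition on these daily figures under which a fair schedule is certain to exist. In this paper we find the exact condition for just-in-time scheduling in which every client keeps the same due date from day to day.

\subsection{Fair Repetitive Interval Scheduling}

Fair repetitive scheduling was introduced in~\cite{equitable,fairness}; see~\cite{koren} for recent complexity results. We study the just-in-time version due to Heeger, Hermelin, Itzhaki, Molter, and Shabtay~\cite{source}, denoted \FRIS. There are $n$ clients and $m$ days. The job of client $j$ on day $i$ has a positive integer processing time $p_{i,j}$ and an integer due date $d_{i,j}$, and we identify it with the interval $(d_{i,j}-p_{i,j},d_{i,j}]$. Two jobs of the same day \emph{conflict} if they intersect. A \emph{schedule} selects a set of pairwise non-conflicting jobs on each day. It is \emph{$k$-fair} if it selects at least $k$ jobs of every client.

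Our main subject is the case \DFRIS\ of \emph{day-independent due dates}, in which the processing times remain arbitrary. Heeger et al.\ show that this case is NP-hard already for $k=1$, where it amounts to just-in-time scheduling of all jobs on $m$ unrelated machines~\cite{sung}. They solve it in $O(m^{k+1}n^{m+1})$ time. If the processing times are day-independent too, then all days are identical, and they obtain a simple criterion: a $k$-fair schedule exists if and only if $m$ is at least $k$ times the chromatic number of the common conflict graph.

\subsection{Fairness from Daily Loads}

The \emph{load} $\chi_i$ of day $i$ is the largest number of jobs of that day that share a point. Equivalently, it is the chromatic number of the interval graph formed by these jobs. We call $\chi=(\chi_1,\dots,\chi_m)$ the \emph{profile} of the instance. The criterion above says that for identical days the profile determines the optimal fairness. Its proof rotates through the classes of one coloring, which is no longer possible when the days differ. This suggests the following question.

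\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Given a profile $\chi$, what is the largest $k$ such that every instance with day-independent due dates and profile $\chi$ has a $k$-fair schedule?
\end{minipage}}
\end{center}

A natural guess is that the answer is close to the \emph{density} $h(\chi)=\sum_i 1/\chi_i$. Indeed, serving a random class of an optimal coloring on each day serves every client $h(\chi)$ times in expectation.

Two lines of earlier work bear on this guess. The first is \emph{pinwheel covering}, which corresponds to the instances with $d_j=j$, $p_{i,j}=\chi_i$, $k=1$, and arbitrarily many clients. Kawamura and Kobayashi~\cite{kk} and Mishra~\cite{mishra} proved that density $1.264\ldots$ suffices there, and this constant is optimal.

The second is \emph{cooperative coloring}~\cite{ahhs}, where one covers a common vertex set with one independent set from each of $m$ graphs. A $1$-fair schedule is a cooperative coloring of the daily conflict graphs. For chordal graphs of maximum degree $\Delta$, it suffices that $m\ge\Delta+1$~\cite{abz}. However, the degrees can be arbitrarily large even at load two. Aharoni et al.~\cite{abchj} also consider conditions in terms of chromatic numbers, and show that no fixed number of forests suffices. Bradshaw~\cite{bradshaw} gives sharper bounds for star forests. To our knowledge, the effect of common due dates on such guarantees has not been studied.

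\subsection{Our Contribution}

Call a nonempty set $B$ of days a \emph{team} if $\chi_i\le|B|$ for all $i\in B$, and let $g(\chi)$ be the maximum number of pairwise disjoint teams. Our main result, proved in Section~\ref{sec:exact}, answers the question for every profile.

\begin{theorem}\label{thm:exact}
Let $\chi$ be any sequence of $m$ positive integers.
\begin{itemize}
\item[$(i)$] Every instance of \DFRIS\ with profile $\chi$ has a $g(\chi)$-fair schedule, and one can be computed in $O(mn\log n)$ time.
\item[$(ii)$] Some instance of \DFRIS\ with profile $\chi$ has no $(g(\chi)+1)$-fair schedule.
\end{itemize}
\end{theorem}

By part $(i)$, the condition $k\cdot\max_i\chi_i\le m$ remains sufficient however the processing times vary. Part $(ii)$ refutes the guess above. The profile $(2,3,\dots,m+1)$ has no team, so it does not even guarantee a $1$-fair schedule, although its density tends to infinity.

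The instances in part $(ii)$ can have very many clients. In Section~\ref{sec:density} we therefore bound the number of clients, and determine the required density up to an additive constant for every fixed~$k$.

\begin{theorem}\label{thm:density}
Let $k\ge1$ and $n\ge55$ be integers, and consider the instances of \DFRIS\ with at most $n$ clients.
\begin{itemize}
\item[$(i)$] Every such instance of density at least $k+\ln\ln n+19\ln(k+1)+52$ has a $k$-fair schedule, and a randomized algorithm finds one in expected polynomial time.
\item[$(ii)$] Some such instance of density at least $k+\ln\ln n-5$ has no $k$-fair schedule.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:exact}, a $1$-fair schedule exists whenever all loads are at most $m$. In Section~\ref{sec:hard} we show that one more unit of load makes the problem intractable.

\begin{theorem}\label{thm:hard}
When $m$ is part of the input, it is NP-complete to decide whether an instance of \DFRIS\ with all loads at most $m+1$ has a $1$-fair schedule.
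\end{theorem}

Finally, Section~\ref{sec:other} compares these results with three settings in which the due dates may change from day to day.

\section{Load Profiles and Teams}\label{sec:prelim}

We allow a profile to be indexed by any finite set of days, including the empty set. A largest family of disjoint teams can be found greedily, and the sizes of the greedy teams will be used throughout the paper.

\begin{definition}
Given a profile, let $N(c)$ be the number of days of load at most $c$. The \emph{greedy sizes} $s_1,s_2,\dots$ are defined by letting $s_a$ be the least positive integer $c$ with
\[
s_1+\dots+s_{a-1}+c\le N(c),
\]
and $s_a=\infty$ if there is no such integer. We also set $s_0=0$.
\end{definition}

An integer that satisfies the inequality for $a+1$ also satisfies it for $a$, so $s_1\le s_2\le\cdots$.

\begin{lemma}\label{lem:greedy}
The greedy sizes have the following properties.
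\begin{itemize}
\item[$(i)$] If positive integers $c_1,\dots,c_k$ satisfy $c_1+\dots+c_a\le N(c_a)$ for all $a\le k$, then $s_a\le c_a$ for all $a\le k$.
\item[$(ii)$] We have $g(\chi)\ge k$ if and only if $s_k<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ follows by induction on $a$, since $s_1+\dots+s_{a-1}+c_a\le c_1+\dots+c_a\le N(c_a)$. We turn to part $(ii)$.

$(\Rightarrow)$ Take $k$ disjoint teams, of sizes $c_1\le\dots\le c_k$. All days of the first $a$ teams have load at most $c_a$, so part $(i)$ applies.

$(\Leftarrow)$ Sort the days by non-decreasing load, and cut consecutive runs of lengths $s_1,\dots,s_k$ from the front. The $a$-th run lies among the first $N(s_a)$ days, so it is a team.
\end{proof}

We call these runs, for $k=g(\chi)$, the \emph{greedy teams}, and we call the remaining days \emph{spare}. One scan of the sorted days finds them: close the current run as soon as its length is at least the load of its last day.

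An instance of \DFRIS\ is \emph{normal} if $d_j=j$ and $p_{i,j}\le j$ for all $i$ and $j$. The \emph{slot} of client $j$ is then $(j-1,j]$. Every instance can be made normal without changing any conflict (cf.~\cite{source}). To see this, number the clients by non-decreasing due date. On day $i$, the clients before $j$ that conflict with $j$ form a possibly empty range $f,\dots,j-1$, and we replace the job of $j$ by $(f-1,j]$. To \emph{concatenate} normal instances on the same days, we shift them so that their slots follow one another. The result is normal, and jobs from different parts do not conflict.

\section{The Exact Guarantee}\label{sec:exact}

In this section we prove Theorem~\ref{thm:exact}. We first show that one team can serve every client. We then construct instances on which nothing beats a partition into teams.

\subsection{Scheduling on a team}

We use the best-fit rule known from interval scheduling on identical machines~\cite{carlisle}. Its usual analysis compares jobs on different machines, which is not possible here. Instead, we find all the overlap that we need on the day that was used least recently.

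\begin{lemma}\label{lem:bestfit}
An instance of \DFRIS\ with $b$ days, all of load at most $b$, has a $1$-fair schedule. Once the clients are sorted by due date, it can be found in $O(bn)$ time.
\end{lemma}

\begin{proof}
Keep the days in a list, initially in any order, and process the clients by non-decreasing due date. Serve the current client on the first day in the list on which its job conflicts with no job selected so far, and move that day to the front. If $c$ is the last client served on day $i$ so far, then the current client fails to fit on day $i$ exactly when its job on that day contains $d_c$. Hence each test takes constant time.

Suppose that $j$ is the first client that fits on no day. Let $i$ be the day at the end of the list at that moment. Some client has been served on day $i$, as otherwise $j$ would fit there. Let $c$ be the last such client.

Just after $c$ was served, day $i$ was at the front. Since then it has moved back by one position $b-1$ times. Each of these moves was caused by a different client that was served on a day behind $i$. Such a client was first tested on day $i$ and did not fit, so its job on day $i$ contains $d_c$. The jobs of $c$ and $j$ on day $i$ contain $d_c$ as well. Thus $\chi_i\ge b+1$, a contradiction.
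\end{proof}

Applying Lemma~\ref{lem:bestfit} to each greedy team gives a $g(\chi)$-fair schedule. The loads can be computed in $O(mn\log n)$ time, and since they are at most $n$, they can be sorted in $O(m+n)$ time. This proves Theorem~\ref{thm:exact}$(i)$.

\subsection{Instances that meet the bound}

Consider a client whose job covers a given sub-instance on all days of load at least $\theta$, and misses it on the other days. On the former days, this job uses up one unit of load. If the client is served on such a day, then the sub-instance loses that day altogether. The next definition records this effect.

\begin{definition}
A \emph{reduction} of a profile $\chi$ is a pair $(\theta,R)$, where $\theta\ge2$ is an integer and $R$ is a nonempty set of days of load at least $\theta$. The profile $\chi^{\theta,R}$ is obtained by deleting the days of $R$ and subtracting one from every remaining load that is at least $\theta$.
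\end{definition}

The main step is to show that, whichever $k$ days serve the client, there is a threshold $\theta$ for which the lost days make up for the lower loads.

\begin{lemma}\label{lem:exchange}
Suppose that $g(\chi)<k$, and let $T$ be a set of $k$ days. Then there is an integer $\theta\ge2$ such that $R=\{i\in T:\chi_i\ge\theta\}$ is nonempty and $g(\chi^{\theta,R})<k$.
\end{lemma}

\begin{proof}
Let $t_1\le\dots\le t_k$ be the loads of the days in $T$. Let $r\in\{1,\dots,k\}$ be the largest index with $t_r>s_{r-1}$. It exists because $s_0=0$. Set $\theta=t_r$, so that $R$ is nonempty. By the choice of $r$,
\begin{equation}\label{eq:pivot}
s_{r-1}\le\theta-1,\qquad\text{and}\qquad t_a\le s_{a-1}\quad\text{for } r<a\le k.
\end{equation}

We first check that $\theta\ge2$. If $\theta=1$, then $r=1$ and $t_1=1$. Whenever $t_1=\dots=t_a=1$ with $a<k$, we have $N(1)\ge a$. This gives $s_a=1$, and then $t_{a+1}=1$ by~\eqref{eq:pivot}. So all $k$ days of $T$ have load one. Each is a team by itself, contradicting $g(\chi)<k$.

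Let $N'$ and $s'_1,s'_2,\dots$ be the counting function and the greedy sizes of $\chi^{\theta,R}$. Assume for a contradiction that $s'_k<\infty$. We show by induction on $a$ that
\begin{equation}\label{eq:compare}
s_a\le s'_a\quad\text{for }1\le a<r,\qquad\text{and}\qquad s_a\le s'_a+1\quad\text{for }r\le a\le k.
\end{equation}
Write $c=s'_a$. There are three cases.

\emph{Case 1: $c\le\theta-2$.} The functions $N$ and $N'$ agree on all arguments up to $\theta-2$, and $s'_1\le\dots\le s'_a\le\theta-2$. Hence Lemma~\ref{lem:greedy}$(i)$, applied to $\chi$ and $s'_1,\dots,s'_a$, gives $s_a\le c$.

\emph{Case 2: $c\ge\theta-1$ and $a<r$.} By~\eqref{eq:pivot}, we have $s_a\le s_{r-1}\le\theta-1\le c$.

\emph{Case 3: $c\ge\theta-1$ and $a\ge r$.} We claim that $t_a\le c+1$. For $a=r$ this holds because $t_r=\theta$. For $a>r$, it follows from~\eqref{eq:pivot} and the induction hypothesis, as $t_a\le s_{a-1}\le s'_{a-1}+1\le c+1$. So $R$ contains at least $a-r+1$ days of load at most $c+1$, namely those with loads $t_r,\dots,t_a$. Every day counted by $N'(c)$ lies outside $R$ and also has original load at most $c+1$. Therefore
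\begin{align*}
N(c+1)&\ge N'(c)+(a-r+1)\\
&\ge s'_1+\dots+s'_{a-1}+(a-r)+(c+1)\\
&\ge s_1+\dots+s_{a-1}+(c+1).
\end{align*}
The second inequality uses the definition of $s'_a$, and the third uses the induction hypothesis. Thus $s_a\le c+1$.

This proves~\eqref{eq:compare}. In particular $s_k<\infty$, which contradicts $g(\chi)<k$ by Lemma~\ref{lem:greedy}$(ii)$. Hence $s'_k=\infty$, that is, $g(\chi^{\theta,R})<k$.
\end{proof}

The threshold depends on $T$, whereas the instance has to be fixed before a schedule is chosen. However, the sets $\{i:\chi_i\ge\theta\}$ are nested. This allows a single client, with a single due date, to realize all thresholds at once.

\begin{lemma}\label{lem:construction}
If $g(\chi)<k$, then there is a normal instance that has load at most $\chi_i$ on every day $i$ and has no $k$-fair schedule.
\end{lemma}

\begin{proof}
We fix $k$ and use induction on the number of days. If there are fewer than $k$ days, a single client with unit jobs suffices.

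Otherwise, call a reduction $(\theta,R)$ \emph{good} if $g(\chi^{\theta,R})<k$. There are finitely many good reductions. For each of them, the induction hypothesis gives an instance $\I_{\theta,R}$ for $\chi^{\theta,R}$. We extend it to the days of $R$ by giving every client a unit job in its own slot. The instance $\I$ is now built as follows.
\begin{itemize}
\item Concatenate the parts $\I_{\theta,R}$ from left to right in order of non-increasing $\theta$.
\item Append one more client, called the \emph{root}.
\item On day $i$, let the job of the root cover its own slot and exactly those parts with $\theta\le\chi_i$.
\end{itemize}
The parts covered on day $i$ form a suffix of the concatenation, so the job of the root is an interval and $\I$ is normal.

Consider the load on day $i$. In the slot of the root it is one. Within the slots of a part $\I_{\theta,R}$, there are three possibilities. If $\chi_i<\theta$, then the root is absent and the load is at most $\chi_i$. If $\chi_i\ge\theta$ and $i\notin R$, then it is at most $(\chi_i-1)+1$. If $i\in R$, then it is $2\le\theta\le\chi_i$.

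Suppose that $\I$ has a $k$-fair schedule, and let $T$ be a set of $k$ days that serve the root. Lemma~\ref{lem:exchange} gives a good reduction $(\theta,R)$ with $R\subseteq T$. On every day of $R$, the job of the root is selected and covers $\I_{\theta,R}$. So all clients of this part are served $k$ times on days outside $R$, contrary to the choice of $\I_{\theta,R}$.
\end{proof}

Apply Lemma~\ref{lem:construction} with $k=g(\chi)+1$. To make the profile exactly $\chi$, concatenate the result with a normal instance of $\max_i\chi_i$ clients in which, on day $i$, the first $\chi_i$ jobs start at time $0$ and the others have unit length. This completes the proof of Theorem~\ref{thm:exact}.

\section{Density and the Number of Clients}\label{sec:density}

In this section we prove Theorem~\ref{thm:density}. For a set $A$ of days, we write $h(A)=\sum_{i\in A}1/\chi_i$.

\subsection{A sufficient density}

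We begin by bounding the density that the greedy teams waste. A logarithmic loss of a similar kind occurs in windows scheduling~\cite{barnoy}.

\begin{lemma}\label{lem:waste}
Let $x\le y$ be positive integers, and let $A$ be a nonempty set of days with loads in $[x,y]$. Suppose that $A$ has $g$ greedy teams, and let $F$ be its set of spare days. Then $|F|<\max_{i\in A}\chi_i$, and
\[
h(A\setminus F)\le g+\ln(y/x),\qquad h(A)\le g+1+\ln(y/x).
\]
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_g$ be the greedy teams, and let $B_{g+1}=F$. Recall that $s_{g+1}=\infty$. If $p<s_a$, then $s_1+\dots+s_{a-1}+p>N(p)$, so the $p$-th day of $B_a$, if there is one, has load greater than $p$. This gives the bound on $|F|$. It also shows that for $a\le g$, the last day of $B_a$ has load exactly $s_a$.

Set $z_0=x$, $z_a=s_a$ for $1\le a\le g$, and $z_{g+1}=y$. This sequence is non-decreasing. Each $B_a$ has at most $z_a$ days, and its $p$-th day has load at least $\max\{z_{a-1},p\}$. Hence
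\[
h(B_a)\le\sum_{p=1}^{z_a}\frac1{\max\{z_{a-1},p\}}\le1+\ln\frac{z_a}{z_{a-1}}.
\]
Summing over $a\le g$ and over $a\le g+1$ gives the two inequalities.
\end{proof}

As loads are at most $n$, the greedy teams alone lose at most $1+\ln n$. To reduce this loss, we put the spare days of high load to work. They cannot be relied on to serve everybody, but they form a team for a random subset of the clients.

\begin{proof}[Proof of Theorem~\ref{thm:density}$(i)$]
The argument needs only $n\ge3$, so we may take $n$ to be the larger of $3$ and the number of clients. Let $L=\lceil2\ln n\rceil\le3\ln n$ and $y_t=L(t+1)^4$. Let $A_0$ be the set of days of load at most $L$, and for $t\ge1$ let $A_t$ be the set of days with $Lt^4<\chi_i\le y_t$. Note that $A_t$ is empty for $t>n$. Let $g_t$ be the number of greedy teams of $A_t$, and let $F_t$ be its set of spare days. By Lemma~\ref{lem:bestfit}, these teams serve every client $\sum_{t\ge0}g_t$ times.

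\paragraph{Using the spare days.}
For $t\ge1$, set
\[
q_t=\max\Big\{0,\ \frac{|F_t|}{y_t}-\frac1{(t+1)^2}\Big\},\qquad Q=\sum_{t\ge1}q_t.
\]
By Lemma~\ref{lem:waste}, we have $q_t<1$ and $|F_t|<n$. We choose sets $S_t$ of clients by systematic sampling~\cite{madow}. Partition $[0,Q)$ into consecutive half-open intervals of lengths $q_1,q_2,\dots$. Each client $j$ independently draws $u_j$ uniformly from $[0,1)$, and joins $S_t$ if the $t$-th interval contains one of $u_j,u_j+1,u_j+2,\dots$. Then $j$ joins $S_t$ with probability $q_t$, and it always joins at least $\lfloor Q\rfloor$ of the sets.

Fix $t$ with $q_t>0$, a day $i\in F_t$, and a due date $d$. Let $X$ be the number of clients in $S_t$ whose job on day $i$ contains $d$. This is a sum of at most $y_t$ independent indicator variables, and its mean is at most $q_ty_t=|F_t|-y_t/(t+1)^2$. By Hoeffding's inequality~\cite{hoeffding}, such a sum exceeds its mean by $\lambda>0$ or more with probability at most $\exp(-2\lambda^2/y_t)$. Thus
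\[
\Pr\big[X>|F_t|\big]\le\exp\big(-2y_t/(t+1)^4\big)=e^{-2L}\le n^{-4}.
\]
There are at most $n^3$ triples $(t,i,d)$, and the load of a day is always attained at a due date. So with probability at least $1-1/n$, every $F_t$ with $q_t>0$ is a team for the clients of $S_t$. We repeat the sampling until this happens, and apply Lemma~\ref{lem:bestfit} to each such pair $F_t,S_t$. The $q_t$ are rational, so the $u_j$ can be drawn from a grid whose points have polynomially many bits. The expected running time is therefore polynomial.

Let $w_t=g_t+q_t$ and $W=\sum_{t\ge1}w_t$. The schedule we have constructed is $\lfloor g_0+W\rfloor$-fair.

\paragraph{Comparing with the density.}
Lemma~\ref{lem:waste} gives $h(A_0)\le g_0+1+\ln L$. For $t\ge1$ it gives
\[
h(A_t\setminus F_t)\le g_t+\frac4t\min\{1,g_t\},
\]
where we use that the left side is zero when $g_t=0$. Since $(1+1/t)^4\le1+15/t$, we also have
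\[
h(F_t)\le\frac{|F_t|}{Lt^4}\le\Big(1+\frac{15}t\Big)\Big(q_t+\frac1{(t+1)^2}\Big)\le q_t+\frac{15q_t}t+\frac{16}{(t+1)^2}.
\]
Together, these yield $h(A_t)\le w_t+19\min\{1,w_t\}/t+16/(t+1)^2$. Splitting the following sum at $t=W+1$, we get
\[
\sum_{t\ge1}\frac{\min\{1,w_t\}}t\le1+\ln(W+1)+\frac W{W+1}<2+\ln(W+1).
\]
Moreover, $\sum_{t\ge1}16/(t+1)^2<11$, and $1+\ln3+38+11<52$. Hence
\[
h(\chi)<g_0+W+\ln\ln n+19\ln(W+1)+52.
\]
If $g_0+W<k$, this contradicts the assumed density. So the schedule is $k$-fair.
\end{proof}

\subsection{A matching construction}

For the lower bound we need density about $\ln m$ with only $2^{O(m)}$ clients. We follow the idea of Lemma~\ref{lem:construction}, but make many days identical so that they can share a sub-instance.

\begin{proof}[Proof of Theorem~\ref{thm:density}$(ii)$]
Let $m=\lfloor(\ln n)/4\rfloor\ge1$. Give day $i\in\{1,\dots,m\}$ the \emph{level} $\ell_i=\lfloor m/i\rfloor$, and let $m_t$ be the number of days of level $t$. Let $\mathbf e_t$ denote the $t$-th unit vector.

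For each integer vector $u$ with $0\le u_t\le m_t$ for all $t$, we define a normal instance $\J(u)$ on these $m$ days. Concatenate the instances $\J(u-\mathbf e_t)$, for all $t$ with $u_t\ge1$, in increasing order of $t$, and append a root. On a day of level $\ell$, the job of the root covers its own slot and exactly the parts with $t\ge\ell$. In particular, $\J(0)$ has a single client. We claim the following.
\begin{itemize}
\item[(a)] No $1$-fair schedule of $\J(u)$ uses at most $u_t$ days of level $t$ for every $t$. Here a day is used if some job is selected on it.
\item[(b)] A day of level $\ell$ has load at most $1+\sum_{t\ge\ell}u_t$ in $\J(u)$.
\item[(c)] The instance $\J(u)$ has at most $P(u)=\prod_t(4t^2)^{u_t}$ clients.
\end{itemize}
All three hold for $u=0$, and we proceed by induction on $\sum_tu_t$. For (a), such a schedule would serve the root on a day of some level $t$ with $u_t\ge1$. The part $\J(u-\mathbf e_t)$ cannot use that day, which contradicts (a) for this part. For (b), the root adds one to the load only in the parts with $t\ge\ell$, and there the inductive bound is smaller by one. For (c), the number of clients is at most $1+P(u)\sum_t1/(4t^2)\le1+P(u)/2\le P(u)$.

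Now let $\J$ be the instance with $u_t=m_t$ for all $t$. By (a), it has no $1$-fair schedule. By (c), its number of clients is at most
\[
\prod_{i=1}^m4\ell_i^2\le4^m\Big(\frac{m^m}{m!}\Big)^2\le(4e^2)^m\le e^{4m}\le n.
\]
At most $m/\ell$ days have level $\ell$ or more, so (b) gives
\[
\frac1{\chi_i}\ge\frac{\ell_i}{\ell_i+m}\ge\frac{m/i-1}{m/i+m}\ge\frac1{i+1}-\frac1m.
\]
The density of $\J$ is thus at least $\ln\frac{m+2}2-1\ge\ln\ln n-\ln8-1>\ln\ln n-4$.

Finally, add $k-1$ days on which all jobs have unit length. These days have load one, so the density grows by $k-1$. A $k$-fair schedule would still have to serve every client on one of the first $m$ days, which is impossible.
\end{proof}

\section{Hardness Above the Guarantee}\label{sec:hard}

We next prove Theorem~\ref{thm:hard}. The idea is that load $m+1$ is just enough to make any number of days useless, so a hard instance can be padded with days until its loads are small compared with~$m$.

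\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in NP is clear. We reduce from \DFRIS\ with $k=1$, which is NP-hard~\cite{source,sung}. Let $\I$ be a normal instance with $n_0$ clients and $m_0$ days, and set $m=m_0+n_0$. On the new days $m_0+1,\dots,m$, the clients of $\I$ receive unit jobs. For $r=m_0+1,\dots,m$, in this order, we append a group $C_r$ of $r$ clients. If $x$ is the largest due date so far, their due dates are $x+1,\dots,x+r$, and their jobs are as follows.
\begin{itemize}
\item On each day $i<r$, they all start at time $x$.
\item On day $r$, they all start at time $0$.
\item On each day $i>r$, they have unit length.
\end{itemize}
Call the result $\I'$. It can be constructed in polynomial time.

Within the slots of $\I$, the load on day $i$ is at most $n_0$ if $i\le m_0$, and it is $i+1$ otherwise. Within the slots of $C_r$, it is at most $r$ if $i\le r$, and it is $i+1$ otherwise. Hence all loads are at most $m+1$. We show that $\I$ has a $1$-fair schedule if and only if $\I'$ has one.

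$(\Rightarrow)$ Keep the schedule of $\I$, and serve the clients of each $C_r$ on days $1,\dots,r$, one per day. On day $i$, the selected job of a group $C_r$ with $r>i$ stays within the slots of its group. If $i>m_0$, the only other selected job belongs to $C_i$ and ends before these slots. If $i\le m_0$, the other selected jobs belong to $\I$. So there are no conflicts.

$(\Leftarrow)$ Consider a $1$-fair schedule of $\I'$. We show for $r=m,m-1,\dots,m_0+1$ that day $r$ serves a client of $C_r$. By induction, each day $i>r$ serves a client of $C_i$, whose job covers all slots of $C_r$. So the $r$ clients of $C_r$ are served on days $1,\dots,r$. They conflict pairwise on each of these days, and hence use all of them, including day $r$. It follows that on every new day a selected job covers all slots of $\I$. The clients of $\I$ are therefore served on the first $m_0$ days.
\end{proof}

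\section{Day-Dependent Due Dates}\label{sec:other}

For comparison, we first answer our question for the two other special cases studied in~\cite{source}, in both of which the due dates are arbitrary. Known arguments suffice here. Part $(i)$ below uses the matching formulation of~\cite{source}, and part $(ii)$ realizes the recursion of Aharoni et al.~\cite{abchj} with intervals.

\begin{proposition}
For every profile $\chi$, the largest $k$ such that all instances with profile $\chi$ have a $k$-fair schedule is
\begin{itemize}
\item[$(i)$] $\lfloor h(\chi)\rfloor$, among instances with unit processing times, and
\item[$(ii)$] the number of days of load one, among instances with day-independent processing times.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ Write $h=h(\chi)$. A schedule assigns each pair $(i,d)$ to at most one client with $d_{i,j}=d$. Giving each such client a share $\lfloor h\rfloor/(h\chi_i)$ is a fractional assignment in which every client receives $\lfloor h\rfloor$. By integrality of flows, there is an integral one. Conversely, let $n$ be a common multiple of the loads, and on day $i$ let the clients share due dates in groups of exactly $\chi_i$. Then at most $nh$ jobs can be selected in total.

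$(ii)$ A day of load one serves everybody. For the converse, we construct for every $m$ an instance with day-independent processing times, all loads at most two, and no $1$-fair schedule. For $m=0$, take one client. Given such an instance $\I$ with $m$ days, let $P=\sum_jp_j$. Take a copy $\I^*$ with all times multiplied by $P$, and an unscaled copy $\I_j$ for every client $j$ of $\I^*$. On the first $m$ days, place the copies in disjoint time ranges. On day $m+1$, make the jobs of $\I^*$ pairwise disjoint, and place the jobs of $\I_j$ one after another inside the job of $j$. A $1$-fair schedule must use day $m+1$ in every copy. It then serves some client $j$ of $\I^*$ together with a client of $\I_j$, which is a conflict.

Use this instance on the days with $\chi_i\ge2$, and make the other days conflict-free. To obtain the profile exactly, add $\max_i\chi_i$ clients with unit jobs in a separate time range, of which $\chi_i$ coincide on day $i$ while the rest are isolated.
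\end{proof}

A guarantee linear in the load does survive under an assumption weaker than common due dates. Call an instance \emph{anchored} if every client $j$ has a time $a_j$ that lies in all of its jobs.

\begin{proposition}\label{prop:anchor}
An anchored instance with maximum load $\omega$ has a $k$-fair schedule if $8k\omega\le m$.
\end{proposition}

\begin{proof}
Let $q=\lfloor m/4\rfloor$. For each client, discard $q$ days on which its job starts earliest and $q$ days on which it ends latest. At least $m/2\ge4k\omega$ days remain. The union $U_j$ of the remaining jobs of client $j$ is an interval containing $a_j$. Every point of $U_j$ lies in at least $q+1$ jobs of $j$, namely in a remaining job and in the $q$ discarded jobs for the corresponding side of $a_j$. Hence every point lies in at most $m\omega/(q+1)<4\omega$ of the intervals $U_j$.

Process the clients by the left endpoint of $U_j$. Give each client $k$ of its remaining days, avoiding the days given to earlier clients whose intervals meet $U_j$. These earlier intervals share a point with $U_j$ and with each other, so there are at most $4\omega-2$ of them. Thus enough days are available.
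\end{proof}

\section{Summary and Discussion}

For day-independent due dates, the fairness guaranteed by the daily loads is exactly the maximum number of disjoint teams. This number can be zero at arbitrarily large density, but an instance of density $h$ without a $1$-fair schedule needs a number of clients that is doubly exponential in $h$.

\subsection{Generalizations}

Our results also apply to several variants considered in~\cite{source}.
\begin{itemize}
\item \emph{Agreeable due dates:} The normalization in Section~\ref{sec:prelim} only needs one order of the clients that sorts the due dates on every day. So Theorems~\ref{thm:exact} and~\ref{thm:density} hold for all such instances.

\item \emph{Client-dependent fairness parameters:} Suppose that due dates are day-independent and that client $j$ requires $k_j$ days. If the requirements of the clients whose jobs contain any given point sum to at most $m$ on every day, then all requirements can be met. Indeed, replace client $j$ by $k_j$ identical copies and apply Lemma~\ref{lem:bestfit}. The copies conflict on every day, so they are served on different days.

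\item \emph{Multiple machines:} With day-independent due dates and $M$ identical machines per day, we can treat every machine as a day in Lemma~\ref{lem:bestfit}. Any set $B$ of days with loads at most $M|B|$ can then serve every client.
\end{itemize}

\subsection{Open problems}

\begin{itemize}
\item The two bounds in Theorem~\ref{thm:density} differ by $O(\log(k+1))$. Is the logarithmic term necessary?
\item What is the exact guarantee of a profile when each day has $M\ge2$ machines?
\item What is the smallest constant that can replace $8$ in Proposition~\ref{prop:anchor}?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{abchj}
R.~Aharoni, E.~Berger, M.~Chudnovsky, F.~Havet, and Z.~Jiang.
Cooperative colorings of trees and of bipartite graphs.
arXiv:1806.06267, 2018.

\bibitem{abz}
R.~Aharoni, E.~Berger, and R.~Ziv.
Independent systems of representatives in weighted graphs.
\emph{Combinatorica} 27(3):253--267, 2007.

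\bibitem{ahhs}
R.~Aharoni, R.~Holzman, D.~Howard, and P.~Spr\"ussel.
Cooperative colorings and independent systems of representatives.
\emph{Electronic Journal of Combinatorics} 22(2), Paper 2.27, 2015.

\bibitem{barnoy}
A.~Bar-Noy and R.~E. Ladner.
Windows scheduling problems for broadcast systems.
\emph{SIAM Journal on Computing} 32(4):1091--1113, 2003.

\bibitem{bradshaw}
P.~Bradshaw.
Cooperative colorings of forests.
arXiv:2204.10968, 2022.

\bibitem{carlisle}
M.~C. Carlisle and E.~L. Lloyd.
On the $k$-coloring of intervals.
\emph{Discrete Applied Mathematics} 59(3):225--235, 1995.

\bibitem{source}
K.~Heeger, D.~Hermelin, Y.~Itzhaki, H.~Molter, and D.~Shabtay.
Fair repetitive interval scheduling.
arXiv:2407.03987, 2024.

\bibitem{equitable}
K.~Heeger, D.~Hermelin, G.~B. Mertzios, H.~Molter, R.~Niedermeier, and D.~Shabtay.
Equitable scheduling on a single machine.
In \emph{Proceedings of AAAI}, 2021.

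\bibitem{fairness}
D.~Hermelin, H.~Molter, R.~Niedermeier, M.~Pinedo, and D.~Shabtay.
Fairness in repetitive scheduling.
arXiv:2112.13824.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58(301):13--30, 1963.

\bibitem{kk}
A.~Kawamura and Y.~Kobayashi.
A computer-assisted proof of the optimal density bound for pinwheel covering.
arXiv:2510.06533, 2025.

\bibitem{koren}
M.~Koren, M.~L. Pinedo, and D.~Shabtay.
New complexity results for fair repetitive scheduling.
arXiv:2608.19952, 2026.

\bibitem{madow}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics} 20(3):333--354, 1949.

\bibitem{mishra}
A.~Mishra.
An optimal density bound for discretized point patrolling.
In \emph{Proceedings of SODA}, pages 2846--2875, 2026.

\bibitem{sung}
S.~C. Sung and M.~Vlach.
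Maximizing weighted number of just-in-time jobs on unrelated parallel machines.
\emph{Journal of Scheduling} 8(5):453--460, 2005.

\end{thebibliography}

\end{document}
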